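# An Exact Criterion for Anytime Reliability of Time-Invariant Linear Codes over Binary-Input Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilizing an unstable plant across a noisy link calls for a causal code whose error probability decays exponentially with the decoding delay. Sukhavasi and Hassibi showed that random Toeplitz parity check matrices give such anytime reliable codes. When the density $p$ of the matrix differs from $1/2$, their guarantee stops short of capacity, and for small $p$ it is empty. We determine exactly which binary time-invariant linear codes are anytime reliable over a given memoryless binary-input symmetric channel of capacity strictly between 0 and 1. The column distances must grow linearly, and the code must meet every nonzero finite-memory code $V$ in a dimension smaller than the information rate of $V$ over the channel. The proof rests on an exact formula for the equivocation rate of every time-invariant linear code. As a consequence, for every $0<p<1$ and every block size, the Toeplitz ensemble is anytime reliable with probability one, under maximum likelihood decoding, at all rates below capacity. The exponent obtained is given in closed form for erasure channels, and below the cutoff rate for the other channels. We do not claim that it is optimal.

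## I. Introduction

A controller that receives measurements over a noisy channel cannot wait for a long block code to be decoded. It must act on its current estimates, and an unstable plant amplifies every error that stays uncorrected. Sahai and Mitter [4] showed that the appropriate requirement is *anytime reliability*: the probability of an error $d$ steps in the past must decay exponentially in $d$. The related combinatorial objects are Schulman's tree codes [3].

Sukhavasi and Hassibi [1] proved that linear codes with this property are abundant. They draw a block lower triangular Toeplitz parity check matrix with Bernoulli($p$) entries. For $p\le 1/2$ and a channel with Bhattacharyya parameter $\zeta$, the code is anytime reliable with high probability when its rate satisfies

$$R<1-\frac{\log(1+\zeta)}{\log(1/(1-p))}. \tag{1}$$

For $p=1/2$ they later reached capacity, with the random coding and expurgated exponents [2, Thm. 6.2]. That argument uses the uniform distribution of the entries. For $p\le\zeta/(1+\zeta)$, condition (1) admits no positive rate.

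Khina, Halbawi and Hassibi [5] analyzed sequential decoding of the uniform ensemble, and Tarable et al. [6] studied anytime LDPC convolutional codes. Dittmer and Ostrovsky [7] and Wang [8] recently constructed explicit tree codes of constant rate and distance. Their codes are time varying and are not aimed at rates near capacity.

For an individual code, [2, Lemma 4.1] gives a sufficient condition on the weight distribution, derived from a union bound. Here we find a condition that is both necessary and sufficient. For binary time-invariant linear codes on memoryless binary-input symmetric channels with capacity in $(0,1)$, we prove the following.

1. A code is anytime reliable if and only if its column distances grow linearly and it satisfies one dimension inequality for each nonzero finite-memory code (Theorem 3.1).
2. Each code has an algebraically defined *effective rate*. When this is below capacity, the best anytime exponent equals the relative column distance up to factors that depend only on the channel and the effective rate (Theorem 3.2).
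3. For every $p\in(0,1)$, the threshold (1) can be replaced by the channel capacity (Theorem 3.3).
4. The equivocation rate of every code is given by a maximum over finite-memory codes (Theorem 4.1).

The achievability results use maximum likelihood (ML) decoding. On erasure channels this is the linear algebra decoder of [1]. For other channels we make no claim about complexity.

Several ideas come from elsewhere. The proof of Theorem 4.1 follows the outline of Hochman's work on self-similar measures [9], in which a measure is either saturated along a subspace or has almost no entropy at finer scales. Comparing rational approximations at consecutive scales is the device of Solomyak and Shmerkin described in [10]. A zero–one law takes the place of Hochman's inverse theorem. Its proof compares estimators on nested sets of observations, as Reeves and Pfister do for Reed–Muller codes [11]. Our passage from equivocation to exponents extends a weight enumerator bound of Samorodnitsky [12] and Hązła, Samorodnitsky and Sberlo [13].

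Section II fixes the notation and Section III states the results on anytime reliability. Section IV proves the equivocation formula, and Section V converts equivocation bounds into error bounds. Section VI completes the proofs and Section VII gives examples.

## II. Problem Setup

We use the following notation.

1. $\mathbb F=\mathrm{GF}(2)$. The ring of formal power series is $\mathcal O=\mathbb F[[D]]$ and the field of Laurent series is $\mathbb K=\mathbb F((D))$.
2. For a sequence or series $x$ with coefficients $x_\tau$, we write $x_{[a,b)}=\sum_{a\le\tau<b}x_\tau D^\tau$.
3. $|c|$ is the Hamming weight of $c$, counted in bits.
4. $\log$ has base 2, $\mathsf H$ is Shannon entropy and $h$ is the binary entropy function. Its inverse $h^{-1}$ takes values in $[0,1/2]$.

A *time-invariant code* of rate $R=k/n$ is specified by binary $\bar n\times n$ matrices $H_0,H_1,\dots$, where $\bar n=n-k$ and $H_0$ has full rank. Its parity check matrix has the block $H_{i-j}$ in position $(i,j)$ for $i\ge j$, and zeros elsewhere. With $H=\sum_\tau H_\tau D^\tau$, the codewords are the solutions $c\in\mathcal O^n$ of $Hc=0$. We identify the code with the $k$-dimensional subspace $\mathcal C=\ker H$ of $\mathbb K^n$.

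Every subspace $U\subseteq\mathbb K^n$ arises in this way, because $U\cap\mathcal O^n$ is a direct summand of $\mathcal O^n$. For the same reason $U$ has a generator matrix $G$ over $\mathcal O$ with $G(0)$ of full rank, which serves as a causal encoder. The truncation

$$U_t=(U\cap\mathcal O^n)\bmod D^t=\ker(H\bmod D^t)$$

is a binary block code of length $nt$ and dimension $t\dim U$. The code $\mathcal C$ always has $0<k<n$. Auxiliary codes $U,V\subseteq\mathbb K^n$ may have any dimension.

The *column distances* and the *relative distance* of $\mathcal C$ are

$$\Delta_d=\min\{|c|:c\in\mathcal C_d,\ c_0\ne0\},\qquad \delta(\mathcal C)=\liminf_{d\to\infty}\frac{\Delta_d}{nd}.$$

**Definition 1 (Rational code).** A subspace $V\subseteq\mathbb K^n$ is *rational* if it is spanned by vectors with polynomial entries.

These are the ordinary finite-memory convolutional codes. There are countably many of them, and they are closed under sums and intersections.

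The channel $W$ is memoryless, binary-input and output-symmetric, and there is no feedback. Such a channel is equivalent to a binary symmetric channel whose crossover probability is random and known to the receiver [16, Ch. 4]. Thus the input $x$ produces the output $(x+Z,Q)$, where $Q\in[0,1/2]$ and, given $Q$, the bit $Z$ is Bernoulli($Q$). Put

$$I(W)=1-\mathbb E\,h(Q),\qquad \zeta=2\,\mathbb E\sqrt{Q(1-Q)},\qquad \mu=2\,\mathbb EQ .$$

*We assume throughout that the capacity $I(W)$ lies in $(0,1)$.* Then $\zeta,\mu\in(0,1)$. For the erasure channel BEC($\epsilon$), both equal $\epsilon$.

Let the message blocks be independent and uniform. After receiving blocks $0,\dots,t-1$, the decoder estimates all of them. Let $P^e_{t,d}$ be the probability that its earliest wrong estimate is that of block $t-d$.

**Definition 2 (Anytime reliability).** A code and decoder are *$(R,\beta)$-anytime reliable* if there are constants $\eta,d_o$ such that

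$$P^e_{t,d}\le\eta\,2^{-n\beta d}\qquad\text{for all }t\ge d\ge d_o .$$

A code is *anytime reliable* over $W$ if this holds for some decoder and some $\beta>0$.

For a binary linear block code $A$, let $X$ be uniform on $A$ and let $Y$ be the channel output. The *equivocation* of $A$ is

$$e(A,W)=\mathsf H(X\mid Y)=\mathsf H(Z\mid Z\bmod A,\,Q).$$

We omit $W$ when it is clear. For a time-invariant code put $e_t(U)=e(U_t)$. Given its first block, a uniform word of $U_t$ is uniform on a coset of $DU_{t-1}$. The chain rule therefore gives

$$e_t(U)-e_{t-1}(U)=\mathsf H(X_0\mid Y_0,\dots,Y_{t-1}). \tag{2}$$

The right side is nonincreasing in $t$. Hence both (2) and $e_t(U)/t$ decrease to the same limit $\bar e(U,W)$, the *equivocation rate*. The *information rate* of $U$, in bits per time step, is

$$I_U(W)=\dim U-\bar e(U,W).$$

The following elementary facts are proved in Appendix A.

**Lemma 2.1.** *Let $A,A'$ be linear block codes of the same length.*

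*(a) If $A\subseteq A'$, then $0\le e(A')-e(A)\le\dim A'-\dim A$.*

*(b) $e(A)+e(A')\le e(A\cap A')+e(A+A')$.*

*(c) If the symmetric channel $W'$ is degraded from $W$, then $e(A,W')-e(A,W)$ is nondecreasing in $A$ under inclusion.*

*(d) $e(A,W)\le(1-I(W))\dim A$.*

*The same statements hold for subspaces of $\mathbb K^n$, with $\bar e$ in place of $e$ and dimensions taken over $\mathbb K$.*

## III. Linear Anytime Codes

### A. An Exact Criterion

A subcode $\mathcal C\cap V$ carries $\dim(\mathcal C\cap V)$ bits per time step, while uniform words of $V$ convey only $I_V(W)$ bits per step through the channel. This is one obstruction to reliable decoding, and a small column distance is another. There are no others, even when $V$ ranges only over finite-memory codes.

**Theorem 3.1 (Criterion for anytime reliability).** *A time-invariant code $\mathcal C$ is anytime reliable over $W$ if and only if $\delta(\mathcal C)>0$ and*

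$$\dim(\mathcal C\cap V)<I_V(W)\quad\text{for every rational }V\ne0. \tag{3}$$

*In that case it is anytime reliable under ML decoding.*

The choice $V=\mathbb K^n$ in (3) gives $R<I(W)$.

### B. The Exponent

**Definition 3 (Effective rate).** The effective rate of $\mathcal C$ is

$$\bar R=\max_{V\ne0\text{ rational}}\frac{\dim(\mathcal C\cap V)}{\dim V}.$$

It does not depend on the channel, and $\bar R\ge R$. Lemma 2.1(d) says that $I_V(W)\ge I(W)\dim V$. So $\bar R<I(W)$ implies (3).

**Theorem 3.2 (Distance determines the order of the exponent).** *Suppose $\bar R<I(W)$. There is a constant $\Theta(W,\bar R)>0$, depending on nothing else, such that $\mathcal C$ is $(R,\beta)$-anytime reliable under ML decoding whenever*

$$0<\beta<\delta(\mathcal C)\,\Theta(W,\bar R).$$

*No decoder achieves an exponent larger than $\delta(\mathcal C)\log(1/\mu)$. If $\bar R<1-\log(1+\zeta)$, one may take*

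$$\Theta=\log\frac{2^{1-\bar R}-1}{\zeta}. \tag{4}$$

*On BEC($\epsilon$), for every $\bar R<1-\epsilon$, one may take*

$$\Theta=\sup_{0<\rho\le1}\ \rho\log\frac{2^{\rho(1-\bar R)}-1}{(2^\rho-1)\,\epsilon}. \tag{5}$$

### C. The Toeplitz Ensemble at Every Density

**Definition 4 (The ensemble $\mathbb{TZ}_p$ of [1]).** Fix any full rank $H_0$. Draw all entries of $H_1,H_2,\dots$ independently from Bernoulli($p$).

**Theorem 3.3 (Abundance up to capacity).** *Let $0<k<n$ and $0<p<1$. Put $\hat p=\max\{p,1-p\}$ and*

$$\delta_p=h^{-1}\big((1-R)\log(1/\hat p)\big).$$

*With probability one, a code drawn from $\mathbb{TZ}_p$ has $\bar R=R$ and $\delta\ge\delta_p$. It is then $(R,\beta)$-anytime reliable under ML decoding, simultaneously for all $W$ and $\beta$ with*

$$R<I(W),\qquad 0<\beta<\delta_p\,\Theta(W,R).$$

For comparison, the first moment argument of [1], [2] yields the exponent

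$$\delta_p\log\frac{\hat p^{-(1-R)}-1}{\zeta}, \tag{6}$$

which for $p\le1/2$ is positive exactly in the range (1). For every $p\ne1/2$, Theorem 3.3 extends the range of rates to capacity. By (4), it also gives a strictly larger exponent wherever (6) is positive.

Theorem 3.2 of [1] is printed with $h^{-1}(1-R)$ in place of $\delta_p$, but some dependence on $p$ is needed in that factor. If $n=2$ and $H=(g_1,g_2)$, then $(g_2,g_1)$ is a codeword of density $p$. On BEC($\epsilon$) the exponent is therefore at most $p\log(1/\epsilon)$. This is below the printed value when $p<h^{-1}(1/2)$ and $\epsilon$ is small.

Theorem 3.3 has two limitations. For $p=1/2$, the exponent of [2] should be used instead of ours. Also, with $\eta=1$ the initial delay $d_o$ depends on the code. The probability that a given $d_o$ suffices tends to one as $d_o\to\infty$, but we do not prove the exponential speed of convergence that [1] obtains in the range (1).

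## IV. The Equivocation of a Time-Invariant Code

For a fixed code $\mathcal C$ and any subspace $U$, define

$$f_W(U)=\dim(\mathcal C\cap U)-I_U(W).$$

**Theorem 4.1 (Equivocation formula).** *For every time-invariant code $\mathcal C$,*

$$\bar e(\mathcal C,W)=\max_{V\text{ rational}}f_W(V).$$

*In particular, $\bar e(\mathcal C,W)=0$ whenever $I(W)\ge\bar R$.*

We will show that an irrational code can always be modified in one of two ways. It can be enlarged without raising its information rate, or it can be shrunk without lowering its equivocation rate. A suitably chosen maximizer of $f_W$ allows neither change, so it must be rational.

### A. A Zero–One Law

Fix a subspace $U=\ker H$ with $0<\dim U<n$, where $H$ has $\bar n$ rows and $H(0)$ has full rank. Let $(Z_\tau,Q_\tau)$, $\tau\in\mathbb Z$, be independent blocks of $n$ channel noise variables. Write $Q$ for the whole sequence $(Q_\tau)$. Define

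$$S^d=HZ_{[-d,0)},\qquad \sigma^d=S^d_{[0,\infty)}\in\mathcal O^{\bar n}.$$

A decoder that started at time $-d$ has seen the syndrome $S^d_{[-d,0)}$. The series $\sigma^d$ is the contribution of the same noise to future syndromes.

For $0\le w\le d$, let $\mathcal G_{w,d}$ be the $\sigma$-field generated by

$$Q,\qquad (Z_\tau)_{\tau<-d},\qquad Z_{[-w,0)},\qquad S^d_{[-d,0)}.$$

It increases with $w$. It decreases with $d$, because $S^{d+1}-S^d$ is a function of $Z_{-d-1}$.

Let $\nu^\ell_{w,d}$ be the conditional law of $\sigma^d\bmod D^\ell$ given $\mathcal G_{w,d}$, translated by the actual value of $\sigma^d\bmod D^\ell$. This is a random probability vector on a finite group.

**Lemma 4.2.** *There is a nonrandom $\mathcal O$-submodule $B\subseteq\mathcal O^{\bar n}$ with the following property. For each $\ell$, as $d\to\infty$ and then $w\to\infty$, the vector $\nu^\ell_{w,d}$ converges in $L^2$ to the uniform law on $B_\ell=B\bmod D^\ell$.*

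*Proof.* Let $\chi:\mathcal O^{\bar n}\to\{\pm1\}$ be an additive character that depends on finitely many coefficients. Put

$$m_{w,d}(\chi)=\chi(\sigma^d)\,\mathbb E[\chi(\sigma^d)\mid\mathcal G_{w,d}].$$

For characters depending on the first $\ell$ coefficients, these are the Fourier coefficients of $\nu^\ell_{w,d}$. Adding a $\mathcal G_{w,d}$-measurable series to $\sigma^d$ does not change $m_{w,d}$. Also

$$q_{w,d}:=\mathbb E\big(\mathbb E[\chi(\sigma^d)\mid\mathcal G_{w,d}]\big)^2=\mathbb E\,m_{w,d}=\mathbb E\,m_{w,d}^2. \tag{7}$$

*Step 1: convergence.* Let $w\le w'\le d'\le d$. Then $\mathcal G_{w,d}\subseteq\mathcal G_{w',d'}$, and $\sigma^d-\sigma^{d'}$ is $\mathcal G_{w',d'}$-measurable. So both $m_{w,d}$ and $m_{w',d'}$ can be computed from the same variable $\chi(\sigma^d)$. Orthogonality of conditional expectations gives

$$\mathbb E(m_{w',d'}-m_{w,d})^2=q_{w',d'}-q_{w,d}.$$

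The numbers $q_{w,d}\in[0,1]$ are thus monotone in each index. It follows that $m_w=\lim_d m_{w,d}$ and $m=\lim_w m_w$ exist in $L^2$.

*Step 2: the limit is 0 or 1.* Replace $S^d$ by $HZ_{[-d,-w)}$. This subtracts a function of $Z_{[-w,0)}$, so it changes neither $\mathcal G_{w,d}$ nor $m_{w,d}$. After the replacement, the noise outside $[-d,-w)$ is independent of everything else in the conditional expectation and can be dropped. Hence $m_{w,d}$ is a function of $(Z_\tau,Q_\tau)_{-d\le\tau<-w}$.

Therefore $m$ is almost surely a function of $(Z_\tau,Q_\tau)_{\tau<-w}$ for every $w$. By Kolmogorov's zero–one law it is constant. By (7) the constant satisfies $m=m^2$.

So $\nu^\ell_{w,d}$ converges to a nonrandom law whose Fourier coefficients are all 0 or 1. The characters with coefficient 1 are those that are trivial on its support. The law is therefore uniform on the subgroup $B_\ell$ generated by that support. The limit laws are consistent under truncation, so $B_{\ell+1}$ projects onto $B_\ell$. Their inverse limit is a closed subgroup $B\subseteq\mathcal O^{\bar n}$, and $m(\chi)=1$ exactly when $\chi$ is trivial on $B$.

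*Step 3: $DB\subseteq B$.* Apply the construction to the delayed noise $(Z_{\tau-1},Q_{\tau-1})_\tau$, which has the same law, and mark the resulting objects with a tilde. Then $\tilde S^d=DS^{d+1}-HZ_{-1}$. Consequently $\tilde{\mathcal G}_{w,d}\subseteq\mathcal G_{w+1,d+1}$, and

$$\tilde\sigma^d-D\sigma^{d+1}=S^{d+1}_{-1}-HZ_{-1}$$

is $\mathcal G_{w+1,d+1}$-measurable. For the character $\chi'(x)=\chi(Dx)$, this gives $q_{w+1,d+1}(\chi')\ge q_{w,d}(\chi)$. So $m(\chi)=1$ implies $m(\chi')=1$. Every character that is trivial on $B$ is thus trivial on $DB$, and hence $DB\subseteq B$. A closed subgroup that is stable under $D$ is an $\mathcal O$-submodule. ∎

### B. Enlarging the Code

**Lemma 4.3.** *If $B$ has rank $b>0$, there is a subspace $U'\supset U$ with $\dim U'=\dim U+b$ and $\bar e(U')\ge\bar e(U)+b$.*

*Proof.* By the Smith normal form, $\mathcal O^{\bar n}$ has a basis $u_1,\dots,u_{\bar n}$ such that $B=\bigoplus_{i\le b}D^{a_i}\mathcal Ou_i$. Let $L$ be the matrix of the last $\bar n-b$ coordinate functionals. Then $LB=0$, the matrix $L(0)$ has full rank, and $\dim B_\ell=b\ell-O(1)$. Put $U'=\ker(LH)$, with $U'=\mathbb K^n$ if $b=\bar n$.

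The syndrome entropy of $U$ is

$$s_t(U)=\mathsf H(HZ_{[0,t)}\bmod D^t\mid Q)=nt(1-I(W))-e_t(U),$$

and similarly for $U'$. By stationarity, and because conditioning reduces entropy,

$$\begin{aligned}s_{d+\ell}(U)-s_d(U)&=\mathsf H\big((\sigma^d+HZ_{[0,\ell)})\bmod D^\ell\,\big|\,S^d_{[-d,0)},Q\big)\\&\ge\mathsf H\big((\sigma^d+HZ_{[0,\ell)})\bmod D^\ell\,\big|\,\mathcal G_{w,d}\big).\end{aligned}$$

The last quantity equals $\mathbb E\,\Phi(\nu^\ell_{w,d})$, where

$$\Phi(\nu)=\mathsf H\big((\xi+HZ_{[0,\ell)})\bmod D^\ell\,\big|\,Q\big)$$

and $\xi\sim\nu$ is independent of the noise. Here we used that entropy is translation invariant and that $\nu^\ell_{w,d}$ depends only on negative times.

The function $\Phi$ is bounded and continuous. At the uniform law on $B_\ell$, its value is $\dim B_\ell$ plus the conditional entropy of the truncated syndrome modulo $B_\ell$. Since $LB=0$, this is at least $\dim B_\ell+s_\ell(U')$.

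Let $d\to\infty$ and then $w\to\infty$. By (2) and Lemma 4.2,

$$\ell\big[n(1-I(W))-\bar e(U)\big]\ge b\ell-O(1)+s_\ell(U').$$

Dividing by $\ell$ and letting $\ell\to\infty$ proves the lemma. ∎

### C. Shrinking the Code

**Lemma 4.4.** *If $B=0$ and $U$ is not rational, there is a subspace $U'\subsetneq U$ with $\bar e(U')\ge\bar e(U)$.*

*Proof.* The entropy $\mathsf H(\sigma^d\bmod D\mid\mathcal G_{w,d})$ is nondecreasing in $d$, by the two observations at the start of Step 1. Call its limit $g_w$. Since $B=0$, Lemma 4.2 gives $g_w\to0$. The replacement used in Step 2, followed by a time shift of $w$, shows that for all $t$

$$\mathsf H\big(S^t_w\mid S^t_{[-t,w)},Q\big)=\mathsf H\big(\sigma^{t+w}\bmod D\mid\mathcal G_{w,t+w}\big)\le g_w .$$

Sum over $0\le w<(2n-1)t$ and shift time by $t$. This gives

$$\mathsf H\big(HZ_{[0,t)}\bmod D^{2nt}\,\big|\,HZ_{[0,t)}\bmod D^t,\,Q\big)=o(t). \tag{8}$$

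Define the block code

$$A^t=\{a\in\mathbb F[D]^n:\deg a<t,\ Ha\equiv0\bmod D^{2nt}\},$$

and let $V^t$ be its $\mathbb K$-span, which is rational. The left side of (8) is $e(U_t)-e(A^t)$. Since $A^t\subseteq(V^t)_t$, we obtain

$$e_t(V^t)\ge e_t(U)-o(t). \tag{9}$$

Next consider $V^t+V^{t+1}$. It has a basis of polynomial vectors $a_i$ of degree at most $t$ with $Ha_i\equiv0\bmod D^{2nt}$. Some maximal minor of this basis is a nonzero polynomial of degree at most $nt$. By Cramer's rule, any $x\in(V^t+V^{t+1})\cap\mathcal O^n$ is a combination of the $a_i$ with coefficients in $D^{-nt}\mathcal O$. Hence

$$Hx\equiv0\bmod D^{nt}\quad\text{for all }x\in(V^t+V^{t+1})\cap\mathcal O^n. \tag{10}$$

Reducing (10) modulo $D$ shows that $\dim(V^t+V^{t+1})\le\dim U$.

Suppose that $\dim V^t=\dim U$ for all large $t$. Then $V^t=V^{t+1}$ for all large $t$. By (10) this common space lies in $U$, so it equals $U$. This is impossible because $U$ is not rational.

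So there is $v<\dim U$ with $\dim V^t=v$ for infinitely many $t$. Choose generator matrices for these spaces that have full rank at $D=0$. Along a subsequence they converge coefficientwise to a matrix $G$. Let $U'$ be the span of $G$, with $U'=0$ if $v=0$. Then $\dim U'=v$, and $U'\subset U$ by (10).

For each fixed $\ell$, we have $(V^t)_\ell=U'_\ell$ far enough along the subsequence. By (9) and the monotonicity of $e_t/t$,

$$\bar e(U)\le\frac{e_t(V^t)}{t}+o(1)\le\frac{e_\ell(V^t)}{\ell}+o(1)=\frac{e_\ell(U')}{\ell}+o(1).$$

Let $t\to\infty$ along the subsequence, and then let $\ell\to\infty$. ∎

### D. Proof of Theorem 4.1

Put $r(U)=\dim(U+\mathcal C)-\dim\mathcal C$, so that $f_W(U)=\bar e(U)-r(U)$. By Lemma 2.1(a), every subspace $U$ satisfies

$$f_W(U)\le\bar e(U\cap\mathcal C)\le\bar e(\mathcal C)=f_W(\mathcal C). \tag{11}$$

Among all subspaces with $f_W(U)=\bar e(\mathcal C)$, take those with the largest $r(U)$. Among these, choose one of the smallest dimension. Suppose that this $U$ is not rational. Then $0<\dim U<n$, and Lemma 4.2 provides a module $B$.

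If $B$ has rank $b>0$, take $U'$ from Lemma 4.3. Since $r(U')\le r(U)+b$, we have $f_W(U')\ge f_W(U)$, and (11) forces equality. But $\bar e(U')>\bar e(U)$, so $r(U')>r(U)$. This contradicts the choice of $U$.

If $B=0$, take $U'$ from Lemma 4.4. Then $r(U')\le r(U)$ and $\bar e(U')\ge\bar e(U)$, and (11) forces equality in both. This contradicts the minimality of $\dim U$.

Hence $U$ is rational, which proves the formula. If $I(W)\ge\bar R$, Lemma 2.1(d) gives $f_W(V)\le0$ for every rational $V$, so $\bar e(\mathcal C,W)=0$. ∎

## V. From Equivocation to Error Exponents

Let $\Lambda_i$ be the likelihood ratio of the wrong bit to the transmitted bit at position $i$. It is a function of the noise at that position. For a linear block code $A$ put

$$F_A(x)=\sum_{c\in A}\ \prod_{i\in\operatorname{supp}c}x_i .$$

The posterior probability of the transmitted word is $1/F_A(\Lambda)$, so

$$e(A,W)=\mathbb E\log F_A(\Lambda). \tag{12}$$

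Suppose the earliest error of the ML decoder has delay $d$. The difference between the decoded and transmitted words is then a shift of some $c\in\mathcal C_d$ with $c_0\ne0$. Hence, for every $t$ and every message,

$$P^e_{t,d}\le\pi_d:=\Pr\Big(\exists\,c\in\mathcal C_d:\ c_0\ne0,\ \prod_{i\in\operatorname{supp}c}\Lambda_i\ge1\Big). \tag{13}$$

We bound $\pi_d$ by a fractional moment, following Gallager [14]. The next lemma compares such moments with (12). Its proof is the usual tensorization argument for hypercontractive inequalities.

**Lemma 5.1.** *Let $X,X'$ be bounded nonnegative random variables and let $\rho>0$. Suppose that*

$$\tfrac1\rho\log\mathbb E(1+yX)^\rho\le\mathbb E\log(1+yX') \tag{14}$$

*for all $y\ge0$. Alternatively, suppose that $X,X'\le1$ and that (14) holds for $0\le y\le1$. Let $\mathbf X,\mathbf X'$ be vectors of independent copies. Then every linear block code $A$ satisfies*

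$$\tfrac1\rho\log\mathbb E\,F_A(\mathbf X)^\rho\le\mathbb E\log F_A(\mathbf X').$$

*Proof.* As a function of one coordinate, $F_A=a+a'x_i$ with $a\ge1$ and $a'\ge0$.

If the other coordinates lie in $[0,1]$, then also $a'\le a$. To see this, let the random set $J$ contain each $j\ne i$ independently with probability $x_j$. Then $a$ is the expected number of codewords supported in $J$, and $a+a'$ is the expected number supported in $J\cup\{i\}$. By linearity, the second count is at most twice the first.

Thus (14) applies with $y=a'/a$ under either hypothesis. Fix $X'_1,\dots,X'_{i-1}$, and let $\mathbb E_{>i}$ denote expectation over $X_{i+1},X_{i+2},\dots$. Showing only the $i$-th argument of $F_A$, we have

$$\mathbb E_{>i}\mathbb E_{X_i}F_A(X_i)^\rho\le\mathbb E_{>i}\exp\mathbb E_{X_i'}\ln F_A(X'_i)^\rho\le\exp\mathbb E_{X'_i}\ln\mathbb E_{>i}F_A(X'_i)^\rho .$$

The second step is Jensen's inequality, applied to $F_A^\rho/\mathbb E_{>i}F_A^\rho$. Take logarithms, average over $X'_1,\dots,X'_{i-1}$, and chain the resulting inequalities over $i$. ∎

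For $0<\gamma<1/2$, let $W^\gamma$ be the following degraded channel. Apply $W$, flip the received bit with probability $\gamma$, and then erase the output with probability $\gamma$. These channels become more degraded as $\gamma$ grows, and $I(W^\gamma)\to I(W)$ as $\gamma\to0$.

**Lemma 5.2.** *There is $\Theta>0$, depending only on $W$ and $\gamma$, such that every code with $\bar e(\mathcal C,W^\gamma)=0$ satisfies $\pi_d\le2^{-\Theta\Delta_d+o(d)}$ over $W$.*

*Proof.* Let $\tilde\Lambda$ be the likelihood ratio after the flip and before the erasure. It lies in $[\gamma,1/\gamma]$, has mean one, and is not constant. The likelihood ratio $X'$ of $W^\gamma$ equals $\tilde\Lambda$ with probability $1-\gamma$ and equals 1 otherwise.

Appendix B provides $s\in(0,1)$ and $\rho\in(0,1]$, depending only on $W$ and $\gamma$, such that (14) holds for all $y\ge0$ with

$$X=2^\theta\tilde\Lambda^s,\qquad\theta=-\log\mathbb E\tilde\Lambda^s>0.$$

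Write $F=F_{\mathcal C_d}$. On the event in (13), $F(2^\theta\Lambda^s)\ge2^{\theta\Delta_d}$. By Markov's inequality,

$$\pi_d\le2^{-\rho\theta\Delta_d}\,\mathbb E\,F(2^\theta\Lambda^s)^\rho .$$

The function inside the expectation is concave and nondecreasing in each $\Lambda_i$. Given the transmitted bit and the flipped output, the conditional mean of $\Lambda_i$ is at most $\tilde\Lambda_i$. So Jensen's inequality allows us to replace each $\Lambda_i$ by $\tilde\Lambda_i$, one at a time. Lemma 5.1 and (12) now give

$$\pi_d\le2^{-\rho\theta\Delta_d+\rho\,e(\mathcal C_d,W^\gamma)}.$$

The equivocation term is $o(d)$, so we may take $\Theta=\rho\theta$. ∎

## VI. Proofs of Theorems 3.1, 3.2 and 3.3

### A. Necessity in Theorem 3.1

The two output laws of $W$ have a common part of mass $\mu$. That is,

$$W(\cdot\mid x)=\mu\,\omega+(1-\mu)W^*(\cdot\mid x),$$

where the law $\omega$ does not depend on $x$. Let $c$ attain $\Delta_d$. With probability $\mu^{\Delta_d}$, all outputs on the support of $c$ are drawn from $\omega$. The transmitted word and its translate by $c$ are then indistinguishable. So every decoder has $P^e_{d,d}\ge\frac12\mu^{\Delta_d}$, and every achievable exponent satisfies

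$$\beta\le\delta(\mathcal C)\log(1/\mu). \tag{15}$$

In particular, anytime reliability requires $\delta(\mathcal C)>0$.

Now suppose that some $\beta>0$ is achieved. Let $W'$ be $W$ followed by an erasure with probability $\gamma$. A receiver for $W'$ can replace each erasure by a sample from $\omega$. This simulates the channel $(1-\gamma)W+\gamma\omega$, which is at most $(1+\gamma/\mu)W$ as a measure. Using the given decoder, the receiver finds the first block at delay $d\ge d_o$ with error probability at most

$$\eta\,2^{-n\beta d}(1+\gamma/\mu)^{nd}.$$

For small $\gamma>0$ this tends to zero. Fano's inequality and (2) then give $\bar e(\mathcal C,W')=0$.

Let $V\ne0$ be rational. It contains a polynomial vector $a\ne0$, say of degree less than $\ell$. The shifts $D^{j\ell}a$ span a subcode of $V_t$ made of $\lfloor t/\ell\rfloor$ repetition codes with disjoint supports. Each of these is erased completely with probability $\gamma^{|a|}$. Its equivocation over $W'$ therefore exceeds that over $W$ by at least $\gamma^{|a|}I(W)$.

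By Lemma 2.1(c), $\bar e(V,W')>\bar e(V,W)$. Together with (11), this gives $f_W(V)<f_{W'}(V)\le0$, which is (3). ∎

### B. Sufficiency in Theorem 3.1

By (13) and Lemma 5.2, it is enough to find $\gamma>0$ with $\bar e(\mathcal C,W^\gamma)=0$. We must show that the infinitely many strict inequalities in (3) have a common margin. We use Topkis's argument for the monotonicity of maximizers [15].

Suppose that $\bar e(\mathcal C,W^\gamma)>0$ for every $\gamma\in(0,1/2)$. Write $f_\gamma=f_{W^\gamma}$. By Theorem 4.1, $f_\gamma$ has a rational maximizer. Let $V_\gamma$ be one of least dimension. Then $f_\gamma(V_\gamma)>0$, so $V_\gamma\ne0$.

The function $f_\gamma$ satisfies the inequality in Lemma 2.1(b). Indeed, $\bar e(V)$ and $\dim(\mathcal C\cap V)$ both satisfy it, and $\dim V$ satisfies it with equality.

Let $\gamma'<\gamma$, and put $V=V_\gamma$ and $V'=V_{\gamma'}$. Using first Lemma 2.1(c) and then this inequality,

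$$f_{\gamma'}(V')-f_{\gamma'}(V\cap V')\le f_\gamma(V')-f_\gamma(V\cap V')\le f_\gamma(V+V')-f_\gamma(V)\le0 .$$

So $V\cap V'$ also maximizes $f_{\gamma'}$. By minimality of dimension, $V'\subseteq V$.

The spaces $V_\gamma$ thus form a chain. They equal one fixed rational $V\ne0$ for all small $\gamma$. Applying Lemma 2.1(c) to $V\subseteq\mathbb K^n$ gives

$$f_W(V)\ge f_\gamma(V)-n\big(I(W)-I(W^\gamma)\big).$$

Letting $\gamma\to0$ yields $f_W(V)\ge0$, which contradicts (3). ∎

### C. Proof of Theorem 3.2

The upper bound is (15). For the lower bound, choose $\gamma>0$ with $I(W^\gamma)\ge\bar R$. This choice depends only on $W$ and $\bar R$. Theorem 4.1 gives $\bar e(\mathcal C,W^\gamma)=0$, and Lemma 5.2 applies.

For the explicit constants, put $\lambda=1-\bar R$ and

$$\epsilon_\rho=\frac{2^{\rho\lambda}-1}{2^\rho-1},\qquad 0<\rho\le1.$$

Let $X$ be Bernoulli($\epsilon_\rho$). Let $X'$ be Bernoulli($\lambda$), which is the likelihood ratio of BEC($\lambda$). With $z=(1+y)^\rho$, inequality (14) for $0\le y\le1$ reads

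$$1-\epsilon_\rho+\epsilon_\rho z\le z^\lambda,\qquad 1\le z\le2^\rho .$$

This holds because $z^\lambda$ is concave and the two sides agree at both endpoints. Theorem 4.1 gives $\bar e(\mathcal C,\mathrm{BEC}(\lambda))=0$. So Lemma 5.1 yields

$$\mathbb E\,N^\rho\le2^{o(d)}, \tag{16}$$

where $N=F_{\mathcal C_d}(\mathbf X)$ counts the words of $\mathcal C_d$ supported in the random set $J=\{i:X_i=1\}$.

For $\rho=1$, (16) says that $\sum_{c\in\mathcal C_d}\epsilon_1^{|c|}\le2^{o(d)}$. This step from erasure equivocation to the weight enumerator is due to [12], [13]. If $\zeta<\epsilon_1$, the union bound gives

$$\pi_d\le\sum_{c\in\mathcal C_d,\ c_0\ne0}\zeta^{|c|}\le(\zeta/\epsilon_1)^{\Delta_d}\,2^{o(d)},$$

which proves (4).

On BEC($\epsilon$), take any $\rho$ with $\kappa=\epsilon/\epsilon_\rho<1$. Such a $\rho$ exists, since $\epsilon_\rho\to\lambda>\epsilon$ as $\rho\to0$. Generate the erasures by keeping each element of $J$ independently with probability $\kappa$. The event in (13) requires some word with $c_0\ne0$ to be erased completely. Hence

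$$\pi_d\le\mathbb E\min\{1,N\kappa^{\Delta_d}\}\le\kappa^{\rho\Delta_d}\,\mathbb EN^\rho\le\kappa^{\rho\Delta_d}\,2^{o(d)},$$

which proves (5). ∎

### D. Proof of Theorem 3.3

The $\bar nn$ entries of $H$ are independent random elements of $\mathbb K$, and their laws have no atoms. A nonzero polynomial in such variables is almost surely nonzero, by induction on the number of variables.

Fix a rational $V$ of dimension $v\ge1$, with $n\times v$ basis matrix $M$. Some minor of $HM$ of order $\min\{v,\bar n\}$ is a nonzero polynomial in the entries of $H$. So almost surely

$$\dim(\mathcal C\cap V)=\max\{0,v-\bar n\}\le Rv .$$

There are countably many rational $V$. Hence $\bar R=R$ almost surely.

For the distance we use the first moment argument of [1], [2]. Fix $c\in\mathbb F^{nd}$ with $c_0\ne0$. For $1\le\tau<d$, the parity checks at time $\tau$ prescribe $H_\tau c_0$ in terms of $H_0,\dots,H_{\tau-1}$. The $\bar n$ bits of $H_\tau c_0$ are independent, and each takes a prescribed value with probability at most $\hat p$. For $0<\alpha<\delta_p$, it follows that

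$$\Pr(\Delta_d\le\alpha nd)\le2^{nd\,h(\alpha)}\,\hat p^{\,\bar n(d-1)} .$$

This is summable in $d$. By the Borel–Cantelli lemma, $\delta\ge\delta_p$ almost surely. Neither $\bar R$ nor $\delta$ depends on the channel, so Theorem 3.2 completes the proof. ∎

## VII. Examples

### A. Example 1: Distance Alone

Suppose that $\delta(\mathcal C)>0$. Then $\mathcal C$ contains no nonzero polynomial vector, since such a vector would keep the column distances bounded. So every rational $V\ne0$ has $\dim(\mathcal C\cap V)\le\min\{k,\dim V-1\}$, and therefore $\bar R\le k/(k+1)$.

Thus every time-invariant code with positive relative distance, however small, is anytime reliable whenever $I(W)>k/(k+1)$. With one message bit per step, any capacity above $1/2$ suffices.

### B. Example 2: Exact Erasure Thresholds

For $k=1$, condition (3) reduces to $I_V(W)>1$, where $V$ is the smallest rational space containing $\mathcal C$. This is because $I_V$ is nondecreasing in $V$ and positive for $V\ne0$.

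Let $g\in\mathcal O$ be such that the code generated by $(1,g)$ has $\delta>0$. Let $g'\in\mathcal O$ be such that $1,g,g'$ are linearly independent over $\mathbb F(D)$. Theorem 3.1 gives the following thresholds on BEC($\epsilon$) for three codes of rate $1/3$.

| Generator | $V$ | $I_V$ | Anytime reliable iff |
|---|---|---|---|
| $(1,g,g)$ | $x_2=x_3$ | $2-\epsilon-\epsilon^2$ | $\epsilon<(\sqrt5-1)/2\approx0.618$ |
| $(1,g,1+g)$ | $x_1+x_2+x_3=0$ | $3(1-\epsilon)-(1-\epsilon)^3$ | $\epsilon<1-2\cos(4\pi/9)\approx0.653$ |
| $(1,g,g')$ | $\mathbb K^3$ | $3(1-\epsilon)$ | $\epsilon<2/3$ |

### C. Example 3: Stabilization with a Sparse Code

Consider the plant $x_{t+1}=ax_t+u_t+w_t$, $y_t=x_t+v_t$, with $|a|>1$ and bounded noise. By [1, Thm. 5.1], an $(R,\beta)$-anytime reliable code stabilizes it in mean square if $nR>\log|a|$ and $n\beta>2\log|a|$.

Take the channel used in the simulations of [1], namely BEC($0.3$) with $n=15$. Choose $k=2$ and $p=0.2$. Condition (1) is empty at this density. Theorem 3.3 and (4) give $\delta_p>0.048$ and $\Theta>1.45$, so $n\beta=1.04$ is achieved. Almost every code in $\mathbb{TZ}_{0.2}$ therefore stabilizes every such plant with $|a|\le\sqrt2$.

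## VIII. Conclusion

On a memoryless binary-input symmetric channel with capacity in $(0,1)$, the anytime reliability of a time-invariant linear code is decided by its column distances and by its intersections with finite-memory codes. For random Toeplitz matrices of any fixed density, these intersections are almost surely as small as possible. Lowering the density may therefore reduce the exponent, but it costs no rate.

The exact exponent of $\mathbb{TZ}_p$ for $p\ne1/2$ is not determined here, and neither is the tail of the initial delay $d_o$ beyond the range (1). Efficient decoding of these codes near capacity, on channels other than the BEC, is also left open.

## Appendix

### A. Proof of Lemma 2.1

(a) The difference is $\mathsf H(Z\bmod A\mid Z\bmod A',Q)$, which lies between 0 and $\log|A'/A|$.

(b) We have $e(A)=\mathsf H(Z\mid Q)-\mathsf H(Z\bmod A\mid Q)$. The pair $(Z\bmod A,\ Z\bmod A')$ is equivalent to $Z\bmod(A\cap A')$, and each member of the pair determines $Z\bmod(A+A')$. The claim follows from the submodularity of entropy.

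(c) Let $A\subseteq A'$ and let $X$ be uniform on $A'$. Couple the outputs $Y,Y'$ of $W,W'$ so that $X\to Y\to Y'$ is a Markov chain. Then

$$e(A',W')-e(A',W)=I(X;Y\mid Y')\ge I(X;Y\mid Y',X\bmod A).$$

All cosets of $A$ have the same equivocation on a symmetric channel. So the right side equals $e(A,W')-e(A,W)$.

(d) A codeword is determined by its bits on an information set. Each of these $\dim A$ bits is uniform and has conditional entropy at most $1-I(W)$.

For time-invariant codes, (a), (c) and (d) follow by applying the block statements to the truncations and dividing by $t$. For (b), the module $(U\cap\mathcal O^n)+(U'\cap\mathcal O^n)$ has finite index in $(U+U')\cap\mathcal O^n$, since the two have equal rank. So $U_t+U'_t$ has bounded codimension in $(U+U')_t$. Counting dimensions shows that $(U\cap U')_t$ has bounded codimension in $U_t\cap U'_t$. By (a), these discrepancies vanish after division by $t$. ∎

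### B. The One-Dimensional Inequality in Lemma 5.2

Let $X=\tilde\Lambda^s/\mathbb E\tilde\Lambda^s$ and $M=\gamma^{-2}$. For $0<s\le1$, the variable $X$ has mean one and lies in $[1/M,M]$. With $u=y/(1+y)$, inequality (14) becomes

$$\tfrac1\rho\ln\mathbb E\big(1+u(X-1)\big)^\rho\le(1-\gamma)\,\mathbb E\ln\big(1+u(\tilde\Lambda-1)\big),\qquad0\le u<1. \tag{17}$$

Since $\mathbb EX=1$, Taylor's formula gives $\mathbb E\ln(1+u(X-1))=-u^2J_s(u)$, where

$$J_s(u)=\mathbb E\int_0^1\frac{(1-v)(X-1)^2}{\big(1+uv(X-1)\big)^2}\,dv .$$

At $s=1$ we have $X=\tilde\Lambda$, and $J_1(u)\ge j:=\operatorname{Var}(\tilde\Lambda)/(2M^2)>0$. As $s\to1$, $J_s\to J_1$ uniformly on $[0,1]$. So we may fix $s<1$ with $J_s\ge(1-\gamma/2)J_1$.

By concavity of the logarithm, $T=\ln(1+u(X-1))$ satisfies $u\ln X\le T\le u(X-1)$. Hence $|T|\le uM$. Hoeffding's lemma gives

$$\tfrac1\rho\ln\mathbb E\,e^{\rho T}\le-u^2J_s(u)+\tfrac12\rho u^2M^2 .$$

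For $\rho=\min\{1,\gamma j/M^2\}$, the right side is at most $-(1-\gamma)u^2J_1(u)$. This is (17). ∎
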